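\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\dom}[1]{\mathrm{dom}(#1)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\sv}{\mathbf{s}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Two-Point Inequality for\\ Composite Self-Concordant Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

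\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tran-Dinh, Kyrillidis and Cevher on the local quadratic convergence of the proximal-Newton method for the sum of a self-concordant function and a convex function. The proof rests on one inequality, which compares the proximal-Newton decrements at two nearby points and is obtained by estimating a single scalar integral. Substitutions in this inequality give both the decrement recursion for an arbitrary step-size and the quadratic convergence of the iterates. The resulting bounds and convergence regions improve on those of the original theorem.
\end{abstract}

\noindent\textbf{Keywords:} Proximal-Newton method, self-concordance, Newton decrement, quadratic convergence.

\section{Introduction}\label{sec:intro}
Sparse inverse covariance estimation and Poisson imaging are two familiar instances of the problem
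\begin{equation}\label{eq:prob}
\min_{\xb\in\R^n}\ \big\{F(\xb):=f(\xb)+g(\xb)\big\},
\end{equation}
in which $g$ is convex and possibly non-smooth, and $f$ belongs to the following class of \citet{NN94}.

\begin{definition}[Standard self-concordant functions]
A closed convex function $f$ with open domain is \emph{standard self-concordant} if it is $C^3$ on $\dom f$ and $|D^3f(\xb)[\vb,\vb,\vb]|\le 2(\vb^T\nabla^2f(\xb)\vb)^{3/2}$ for all $\xb\in\dom f$ and $\vb\in\R^n$.
\end{definition}

At an iterate $\xb^k$, the proximal-Newton method replaces $f$ by its quadratic Taylor model, minimizes this model plus $g$, and moves a fraction $\alpha_k\in(0,1]$ of the way to the minimizer. The length $\lambda_k$ of the full step in the norm defined by $\nabla^2f(\xb^k)$ is called the \emph{decrement}.

Suppose that \eqref{eq:prob} has a unique solution $\xb^*$ and that $\nabla^2f(\xb^*)\succ0$. The central theorem of \citet[Section~3.1]{TKC15} states that
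\begin{equation}\label{eq:old}
\lambda_{k+1}\le\frac{1-\alpha_k+(2\alpha_k^2-\alpha_k)\lambda_k}{1-4\alpha_k\lambda_k+2\alpha_k^2\lambda_k^2}\,\lambda_k
\qquad\text{if }\ \alpha_k\lambda_k<1-\tfrac1{\sqrt2}.
\end{equation}
It further states that $\lambda_k\to0$ and $\xb^k\to\xb^*$ quadratically in two cases: for damped steps $\alpha_k=(1+\lambda_k)^{-1}$ when $\lambda_0\le\sqrt5-2\approx0.236$, and for full steps $\alpha_k=1$ when $\lambda_0\le(5-\sqrt{17})/4\approx0.219$. In this paper we derive all of these assertions from one elementary inequality.

\subsection{Why is the damped step the difficult case?}
The optimality condition of the subproblem supplies a subgradient of $g$ at the end of the full step. A damped iteration stops short of that point, so no subgradient is available at the new iterate, and the classical argument for smooth problems does not carry over directly.

We therefore leave the subgradient where it is and move the \emph{base point of the Taylor model}. When the gradient of the model is differentiated with respect to its base point, the Hessian terms cancel. What remains is one third derivative, which is exactly what self-concordance bounds.

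\subsection{Related work}
The case $g\equiv0$ is classical \citep{NN94,N04}. The composite recursions for full and damped steps appear in \citet{TKC13}, and the general bound \eqref{eq:old} in \citet{TKC15}. The latter proof rewrites consecutive subproblems as fixed-point equations for a common scaled proximal operator. It bounds a gradient error and a Hessian error by two separate spectral-norm estimates, solves an inequality with the new direction on both sides, and then changes norms. A second recursion, with separate cases for the two step-size rules, handles the distance to $\xb^*$.

The closest later result that we know is due to \citet[Theorem~1 in the arXiv version]{TSL17}. In the setting of monotone inclusions with a self-concordant barrier, they show that a full step computed with error $\delta$ in the local norm satisfies
\begin{equation}\label{eq:tsl}
\lambda_{k+1}\le\Big(\frac{\lambda_k+\delta}{1-\lambda_k-\delta}\Big)^2+\frac{\delta}{(1-\lambda_k-\delta)^3}
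\qquad\text{if }\ \lambda_k+\delta<1.
\end{equation}
Thus the full-step bound $\lambda_{k+1}\le\lambda_k^2/(1-\lambda_k)^2$, which we also obtain, is already known. They prove quadratic convergence of a damped scheme as well. However, \eqref{eq:tsl} does not yield \eqref{eq:old}, in which $\lambda_k$ may be arbitrarily large. Inexact, block-coordinate and generalized self-concordant variants are studied by \citet{LAV17}, \citet{Lu16} and \citet{ST17}, respectively.

Our ingredients are standard. Comparing two subproblems through the monotonicity of $\partial g$ underlies the nonexpansiveness lemma of \citet{TKC15}, and is done directly in \citet[Lemma~3.5]{Lu16}. Differentiation in the base point is the usual way to derive Taylor's integral remainder. Locating the limit by summing step lengths is familiar from Kantorovich's analysis of Newton's method. To our knowledge, the inequality \eqref{eq:key} below and its use for the whole theorem are new.

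\subsection{Our contributions}
\begin{enumerate}
\item We bound the decrement at \emph{any} point near $\xb$ in terms of the subproblem at $\xb$ (Lemma~\ref{le:key}). The proof needs no auxiliary proximal operators, dual norms or matrix square roots, and it leaves no implicit inequality to solve.
\item We deduce the full theorem of \citet{TKC15}, with a sharper recursion and larger convergence regions (Theorem~\ref{th:local}). The same inequality gives the rate for the iterates, so no second recursion is needed.
\end{enumerate}
For completeness, we also include the descent estimate and the resulting iteration bound. The quasi-Newton and gradient variants in \citet{TKC15} are separate results and are not treated here.

\paragraph{Paper outline.} Section~\ref{sec:prelim} lists the textbook facts that we use. Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes. The main proofs are in Appendix~\ref{app}.

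\section{Preliminaries}\label{sec:prelim}

\paragraph{Local norm and subdifferential:}
For $\xb\in\dom f$, write $\norm{\vb}_{\xb}:=(\vb^T\nabla^2f(\xb)\vb)^{1/2}$. The subdifferential of a convex function $g$ is \emph{monotone}: if $\vb\in\partial g(\xb)$ and $\wb\in\partial g(\yb)$, then adding the two subgradient inequalities gives $(\vb-\wb)^T(\xb-\yb)\ge0$.

\paragraph{Standard self-concordant bounds:}
Let $f$ be standard self-concordant and $\xb\in\dom f$. For all $\ub,\vb,\wb\in\R^n$,
\begin{equation}\label{eq:tri}
|D^3f(\xb)[\ub,\vb,\wb]|\le2\norm{\ub}_{\xb}\norm{\vb}_{\xb}\norm{\wb}_{\xb}.
\end{equation}
If $t:=\norm{\yb-\xb}_{\xb}<1$, then $\yb\in\dom f$ and
\begin{gather}
(1-t)\norm{\vb}_{\xb}\le\norm{\vb}_{\yb}\le(1-t)^{-1}\norm{\vb}_{\xb}\quad\text{for all }\vb\in\R^n,\label{eq:norms}\\
f(\yb)\le f(\xb)+\nabla f(\xb)^T(\yb-\xb)-t-\ln(1-t).\label{eq:upper}
\end{gather}
See \citet[Lemma~4.1.2 and Theorems~4.1.5, 4.1.6, 4.1.8]{N04} and \citet[Proposition~9.1.1 and Theorem~2.1.1]{NN94}. These facts concern $f$ alone. The original proof also depends on them, since \eqref{eq:tri} is the polarized form of the definition from which \eqref{eq:norms} is derived. We use \eqref{eq:upper} only for the global descent estimate.

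By \eqref{eq:norms}, the kernel of $\nabla^2f$ is locally constant on the connected set $\dom f$. Hence $\nabla^2 f$ is positive definite everywhere on $\dom f$ as soon as it is so at one point.

\begin{lemma}\label{le:segment}
Let $\xb\in\dom f$, $t:=\norm{\yb-\xb}_{\xb}<1$ and $\xb_\tau:=\xb+\tau(\yb-\xb)$ with $\tau\in[0,1]$. Then, for all $\vb\in\R^n$,
\begin{equation}\label{eq:segment}
\norm{\vb}_{\xb_\tau}\le\frac{\norm{\vb}_{\xb}}{1-\tau t}
\qquad\text{and}\qquad
\norm{\vb}_{\xb_\tau}\le\frac{1-\tau t}{1-t}\,\norm{\vb}_{\yb}.
\end{equation}
\end{lemma}

\begin{proof}
The first bound is \eqref{eq:norms} for the pair $(\xb,\xb_\tau)$. It gives $\norm{\yb-\xb_\tau}_{\xb_\tau}\le\frac{(1-\tau)t}{1-\tau t}=1-\frac{1-t}{1-\tau t}$. The second bound now follows from \eqref{eq:norms} for the pair $(\xb_\tau,\yb)$.
\end{proof}

\section{Convergence of the proximal-Newton method}\label{sec:main}
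We work throughout under the hypotheses of the original theorem.

\begin{assumption}
The function $f$ is standard self-concordant, and $g:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex. Problem \eqref{eq:prob} has a unique solution $\xb^*$, and $\nabla^2f(\xb^*)\succ0$.
\end{assumption}

\paragraph{The subproblem and its optimality condition:}
For $\xb\in\dom f$, define
\[
\sv(\xb):=\argmin_{\zb\in\R^n}\Big\{\nabla f(\xb)^T(\zb-\xb)+\tfrac12\norm{\zb-\xb}_{\xb}^2+g(\zb)\Big\},
\qquad
\lambda(\xb):=\norm{\sv(\xb)-\xb}_{\xb}.
\]
Since $\nabla^2f(\xb)\succ0$, the minimizer exists and is unique. It is characterized by
\begin{equation}\label{eq:opt}
-\ell_{\xb}(\sv(\xb))\in\partial g(\sv(\xb)),
\qquad\text{where}\quad
\ell_{\xb}(\zb):=\nabla f(\xb)+\nabla^2f(\xb)(\zb-\xb).
\end{equation}
In particular, $\lambda(\xb)=0$ if and only if $-\nabla f(\xb)\in\partial g(\xb)$, that is, if and only if $\xb=\xb^*$. Starting from $\xb^0\in\dom F$, the method sets
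\begin{equation}\label{eq:iter}
\xb^{k+1}:=\xb^k+\alpha_k\big(\sv(\xb^k)-\xb^k\big),\qquad\alpha_k\in(0,1].
\end{equation}
We write $\lambda_k:=\lambda(\xb^k)$ and $r_k:=\norm{\xb^k-\xb^*}_{\xb^*}$. A step from $\xb^k\in\dom F$ with $\alpha_k\lambda_k<1$ stays in $\dom F$: it stays in $\dom f$ by Section~\ref{sec:prelim}, and in $\dom g$ by convexity.

\paragraph{The two-point inequality:}
The local analysis rests on the next lemma, proved in Appendix~\ref{app:key}.

\begin{lemma}\label{le:key}
If $\xb\in\dom f$ and $t:=\norm{\yb-\xb}_{\xb}<1$, then
\begin{equation}\label{eq:key}
\lambda(\yb)\le\frac{\norm{\yb-\sv(\xb)}_{\xb}+t\,\lambda(\xb)}{(1-t)^2}.
\end{equation}
\end{lemma}

\paragraph{Global convergence:}
Let $\omega(t):=t-\ln(1+t)$. The following estimate and its short proof, recalled in Appendix~\ref{app:global}, are due to \citet{TKC13,TKC15}. We need it only to count iterations.

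\begin{theorem}\label{th:global}
If $\alpha_k=(1+\lambda_k)^{-1}$, then $F(\xb^{k+1})\le F(\xb^k)-\omega(\lambda_k)$.
\end{theorem}

\paragraph{Local quadratic convergence:}
We now state the main theorem. Its proof is in Appendix~\ref{app:local}.

\begin{theorem}\label{th:local}
The iteration \eqref{eq:iter} has the following properties.
\begin{itemize}
\item[\rm a)] If $\alpha_k\lambda_k<1$, then
\begin{equation}\label{eq:new}
\lambda_{k+1}\le\frac{1-\alpha_k+\alpha_k\lambda_k}{(1-\alpha_k\lambda_k)^2}\,\lambda_k.
\end{equation}
In particular, \eqref{eq:old} holds.
\item[\rm b)] If $\alpha_k=(1+\lambda_k)^{-1}$ for all $k$ and $\lambda_0<(\sqrt3-1)/2\approx0.366$, then $\lambda_{k+1}\le2(1+\lambda_k)\lambda_k^2$, and $\lambda_k\to0$ quadratically.
\item[\rm c)] If $\alpha_k=1$ for all $k$ and $\lambda_0<(3-\sqrt5)/2\approx0.382$, then $\lambda_{k+1}\le\lambda_k^2/(1-\lambda_k)^2$, and $\lambda_k\to0$ quadratically.
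\item[\rm d)] In cases {\rm b)} and {\rm c)}, $\xb^k\to\xb^*$ and $r_{k+1}\le Cr_k^2$ for all $k\ge0$, where $C$ depends only on $\lambda_0$ and the step-size rule.
\end{itemize}
\end{theorem}

The regions in b) and c) contain the closed regions $\lambda_0\le\sqrt5-2$ and $\lambda_0\le(5-\sqrt{17})/4$, respectively. Theorem~\ref{th:local} therefore includes every assertion recalled in Section~\ref{sec:intro}.

\paragraph{Iteration-complexity analysis:}
Consider the two-phase algorithm of \citet{TKC15} with switching threshold $0.2$. It takes a damped step if $\lambda_k>0.2$, takes a full step if $\varepsilon<\lambda_k\le0.2$, and stops otherwise. We recover their iteration bound. Some restriction on $\varepsilon$ is implicit in that bound, which tends to $-\infty$ as $\varepsilon\uparrow0.28$; we take $\varepsilon\le0.1$.

\begin{theorem}\label{th:complexity}
For $0<\varepsilon\le0.1$, the two-phase algorithm stops after at most
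\[
\Big\lfloor\frac{F(\xb^0)-F(\xb^*)}{0.017}\Big\rfloor+\Big\lfloor1.5\ln\ln\frac{0.28}{\varepsilon}\Big\rfloor+2
\]
steps, and its output $\xb^k$ satisfies $r_k\le2\varepsilon$.
\end{theorem}

\begin{proof}
Since $\omega(0.2)>0.017$, Theorem~\ref{th:global} bounds the number of damped steps by the first term. Once $\lambda_k\le0.2$, Theorem~\ref{th:local}c) gives $\lambda_{k+1}\le\lambda_k^2/0.64\le\lambda_k$, so all later steps are full. After $j$ of them, the decrement is at most $0.64\,(5/16)^{2^j}\le0.64\,e^{-2^j}$. Put $L:=\ln(0.28/\varepsilon)>1$ and $j:=\lfloor1.5\ln L\rfloor+2$. Then $2^j\ge2L^{1.5\ln2}\ge L+1$, and $0.64\,e^{-L-1}<\varepsilon$.

For the last claim, apply \eqref{eq:errorbound} of Appendix~\ref{app:local} to the full-step sequence started at the output. Its initial decrement is at most $0.1$, so the constants defined there satisfy $q\le1/8$, $1/P\ge1-0.1/(1-q)\ge7/8$ and $M\le64/49<2$.
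\end{proof}

\begin{remark}
Lemma~\ref{le:key} also covers inexact steps. If $\norm{\xb^{k+1}-\sv(\xb^k)}_{\xb^k}\le\delta$ and $\lambda_k+\delta<1$, it gives
\[
\lambda_{k+1}\le\frac{\delta+(\lambda_k+\delta)\lambda_k}{(1-\lambda_k-\delta)^2},
\]
which implies \eqref{eq:tsl}. The proof of the lemma is unchanged if $\partial g$ in \eqref{eq:opt} is replaced by a maximally monotone operator.
\end{remark}

\section{Conclusions}\label{sec:concl}
The local theory of the proximal-Newton method for \eqref{eq:prob} follows from inequality \eqref{eq:key}. Applied to consecutive iterates, it gives the decrement recursion. Applied to an iterate and the limit, it shows that the limit is optimal. Applied to the solution and an iterate, it transfers the quadratic rate from the decrements to the iterates. We do not claim that the convergence regions obtained in this way are the largest possible.

\appendix
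\section{Technical proofs}\label{app}

\subsection{Proof of Lemma~\ref{le:key}}\label{app:key}
Put $\sv:=\sv(\xb)$, $\ub:=\sv-\sv(\yb)$, $\lambda:=\lambda(\xb)$, $\delta:=\norm{\sv-\yb}_{\xb}$ and $\xb_\tau:=\xb+\tau(\yb-\xb)$.

By \eqref{eq:opt} and monotonicity, $\big(\ell_{\yb}(\sv(\yb))-\ell_{\xb}(\sv)\big)^T\ub\ge0$. Since $\ell_{\yb}(\sv(\yb))=\ell_{\yb}(\sv)-\nabla^2f(\yb)\ub$, we obtain
\begin{equation}\label{eq:integral}
\norm{\ub}_{\yb}^2\le\big(\ell_{\yb}(\sv)-\ell_{\xb}(\sv)\big)^T\ub
=\int_0^1D^3f(\xb_\tau)[\yb-\xb,\ \sv-\xb_\tau,\ \ub]\,d\tau .
\end{equation}
The equality holds because the terms $\pm\nabla^2f(\xb_\tau)(\yb-\xb)$ cancel when we differentiate $\ell_{\xb_\tau}(\sv)=\nabla f(\xb_\tau)+\nabla^2f(\xb_\tau)(\sv-\xb_\tau)$ in $\tau$.

The triangle inequality gives $\norm{\sv-\xb_\tau}_{\xb}\le(1-\tau)\lambda+\tau\delta$. By \eqref{eq:tri} and \eqref{eq:segment}, the integrand in \eqref{eq:integral} is therefore at most
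\[
2\cdot\frac{t}{1-\tau t}\cdot\frac{(1-\tau)\lambda+\tau\delta}{1-\tau t}\cdot\frac{1-\tau t}{1-t}\norm{\ub}_{\yb}
\le\frac{2t\,\big((1-\tau)\lambda+\tau\delta\big)}{(1-t)^2}\norm{\ub}_{\yb}.
\]
Integrating yields $\norm{\ub}_{\yb}\le t(\lambda+\delta)/(1-t)^2$. Hence, by \eqref{eq:norms},
\[
\lambda(\yb)\le\norm{\sv-\yb}_{\yb}+\norm{\ub}_{\yb}
\le\frac{\delta}{1-t}+\frac{t(\lambda+\delta)}{(1-t)^2}
=\frac{\delta+t\lambda}{(1-t)^2},
\]
which is \eqref{eq:key}.\qed

\subsection{Proof of global convergence: Theorem~\ref{th:global}}\label{app:global}
Let $\db:=\sv(\xb^k)-\xb^k$. By \eqref{eq:opt}, $g(\xb^k+\db)-g(\xb^k)\le-\nabla f(\xb^k)^T\db-\lambda_k^2$. For $\alpha\in(0,1]$ with $\alpha\lambda_k<1$, the convexity of $g$ and \eqref{eq:upper} then give
\[
F(\xb^k+\alpha\db)-F(\xb^k)\le-\alpha\lambda_k^2-\alpha\lambda_k-\ln(1-\alpha\lambda_k).
\]
The right-hand side is minimized at $\alpha=(1+\lambda_k)^{-1}$, where it equals $-\omega(\lambda_k)$.\qed

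\subsection{Proof of local convergence: Theorem~\ref{th:local}}\label{app:local}

\paragraph{Part a):}
Apply \eqref{eq:key} to $(\xb,\yb)=(\xb^k,\xb^{k+1})$. Here $t=\alpha_k\lambda_k$ and $\norm{\yb-\sv(\xb)}_{\xb}=(1-\alpha_k)\lambda_k$, which gives \eqref{eq:new}. If $t<1-1/\sqrt2$, then
\[
1-\alpha_k+(2\alpha_k-1)t\ge(1-2t)(1-\alpha_k+t)\ge0
\quad\text{and}\quad
0<1-4t+2t^2\le(1-2t)(1-t)^2,
\]
the gaps in the two comparisons being $2t^2$ and $t^2(3-2t)$. Thus the fraction in \eqref{eq:old} is at least the one in \eqref{eq:new}.

\paragraph{Parts b) and c):}
Substituting the step-size in \eqref{eq:new} gives $\lambda_{k+1}\le c(\lambda_k)\lambda_k^2$, where $c(\lambda):=2(1+\lambda)$ in case b) and $c(\lambda):=(1-\lambda)^{-2}$ in case c). In both cases $c$ increases on $[0,1)$, and the hypothesis gives $\lambda_0<1/2$ and $q:=c(\lambda_0)\lambda_0<1$. By induction, all iterates are well defined and
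\begin{equation}\label{eq:rate}
\lambda_{k+1}\le c(\lambda_0)\lambda_k^2\le q\lambda_k\qquad\text{for all }k\ge0.
\end{equation}

\paragraph{Part d):}
Let $P:=\prod_{j\ge0}(1-q^j\lambda_0)^{-1}<\infty$ and $M:=P/(1-q)$. Since $\norm{\xb^{j+1}-\xb^j}_{\xb^j}\le\lambda_j\le q^j\lambda_0$, repeated use of \eqref{eq:norms} shows that $\norm{\cdot}_{\xb^i}\le P\norm{\cdot}_{\xb^j}$ for all $i,j$. The steps are thus summable in each norm $\norm{\cdot}_{\xb^i}$. So $\xb^k$ converges to some $\bar\xb$, and
\begin{equation}\label{eq:tail}
\norm{\bar\xb-\xb^k}_{\xb^i}\le P\sum_{j\ge k}\lambda_j\le M\lambda_k\qquad\text{for all }i,k.
\end{equation}
Take $i=k$ so large that $M\lambda_k<1$. Then $\bar\xb\in\dom f$, and \eqref{eq:key} for the pair $(\xb^k,\bar\xb)$ gives
\[
\lambda(\bar\xb)\le\frac{(M+1)\lambda_k+M\lambda_k^2}{(1-M\lambda_k)^2}\longrightarrow0\qquad(k\to\infty).
\]
Hence $\bar\xb=\xb^*$. Letting $i\to\infty$ in \eqref{eq:tail}, we get
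\begin{equation}\label{eq:errorbound}
r_k\le M\lambda_k\qquad\text{for all }k\ge0.
\end{equation}

In the other direction, $\lambda_k\le4r_k$ for all $k$. If $r_k>1/2$, this holds because $\lambda_k<1/2$. If $r_k\le1/2$, then \eqref{eq:key} for the pair $(\xb^*,\xb^k)$ reads $\lambda_k\le r_k/(1-r_k)^2\le4r_k$, because $\sv(\xb^*)=\xb^*$. Together with \eqref{eq:rate} and \eqref{eq:errorbound}, this gives
\[
r_{k+1}\le M\lambda_{k+1}\le Mc(\lambda_0)\lambda_k^2\le16Mc(\lambda_0)\,r_k^2,
\]
and the proof is complete.\qed

\end{document}
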